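# Sharp Limit Theory for the Expectile Periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the limit law of the expectile periodogram (EP) without a mixing rate, a smooth marginal distribution, or an assumed central limit theorem. For every strongly mixing series with finite variance, and every finite-variance stationary function of an i.i.d. sequence, the EP converges at almost all frequencies as a process in the expectile level. The exceptional null set cannot be removed. The main tool is an almost sure equivalence, uniform over all Fourier frequencies, between the EP and an ordinary periodogram. In the setting of Chen et al. (2024), the chi-square limit holds if and only if the level is 1/2 or the marginal distribution has no atom at the expectile, and we identify the limit in the presence of an atom. We also prove the chi-square limit at levels tending to one under a stronger dependence condition, and the uniform consistency of the smoothed EP.

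## 1 Introduction

The ordinary periodogram (PG) records the squared amplitude of a least squares sinusoidal fit at each frequency. Other loss functions give periodograms that respond to other features of a time series. Li (2008, 2012) obtained the Laplace and quantile periodograms in this way. Dette et al. (2015) derived joint limits at finitely many quantile levels. Hagemann (2011) and Kley et al. (2016) studied versions built from indicator series, the latter as processes in the level. These results rely on quantitative short-memory conditions and on regularity of the marginal distribution.

Chen et al. (2024) introduced the EP, which uses the asymmetric squared loss of Newey and Powell (1987). Their main theorem gives independent scaled chi-square limits at one fixed level and finitely many frequencies. It assumes a Lipschitz distribution function, strong mixing, summable autocovariances, and a central limit theorem for the regression scores. Chen and Song (2026) treat the asymmetric Huber loss under hypotheses of the same kind. Chen et al. (2024) leave two problems open: the joint law across levels, and the behavior at extreme levels.

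Much weaker conditions are known to suffice for the PG. Peligrad and Wu (2010) proved a central limit theorem at almost every fixed frequency for regular ergodic sequences with finite variance, and Cerovecki and Hörmann (2017) extended it to Hilbert spaces. We use their martingale construction. For the sample expectile of i.i.d. data, Holzmann and Klar (2016) showed that an atom destroys asymptotic normality, and Zwingmann and Holzmann (2020) showed that process convergence survives in $L^p$. Davison et al. (2020) and Daouia et al. (2022) studied sample expectiles of dependent data at high levels. None of these results covers the EP, which solves a different nonlinear equation at each frequency.

We supply the link between the two theories. It removes or weakens each hypothesis listed above for the theorem of Chen et al. (2024). It also solves their first open problem, and a separate argument solves the second for intermediate levels. Section 2 gives the definitions. Section 3 states the results, of which Theorems 1 and 2 are the main ones. Section 4 shows by examples that they are sharp, and Section 5 concludes. All proofs are in the appendix.

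## 2 Expectile Periodogram and Expectile Spectrum

### 2.1 Expectile Periodogram

Let $\{y_t\}_{t\in\mathbb Z}$ be strictly stationary, with nondegenerate distribution function $F$ and finite mean. For $\alpha\in(0,1)$, put
$$\rho_\alpha(u):=u^2|\alpha-\mathbf 1\{u<0\}|,\qquad \dot\rho_\alpha(u)=2\alpha u_+-2(1-\alpha)u_-,$$
where $u_\pm:=\max(\pm u,0)$. Write $\underline\alpha:=\min(\alpha,1-\alpha)$ and $\bar\alpha:=\max(\alpha,1-\alpha)$.

The expectile $\mu(\alpha)$ and the sample expectile $\hat\mu_n(\alpha)$ are the zeros of $m\mapsto \mathrm E\dot\rho_\alpha(y_0-m)$ and $m\mapsto\sum_{t=1}^n\dot\rho_\alpha(y_t-m)$. The function $\mu$ is continuous and strictly increasing.

Let $\Omega_n$ be the set of Fourier frequencies $2\pi\nu/n$ in $(0,\pi)$. For $\omega\in\Omega_n$, let $(\hat\beta_1,\hat\beta_2,\hat\beta_3)$ minimize $\sum_{t=1}^n\rho_\alpha(y_t-\beta_1-\beta_2\cos\omega t-\beta_3\sin\omega t)$. The normalized expectile Fourier transform and the EP are
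$$Z_n(\omega,\alpha):=\tfrac12\sqrt n\,(\hat\beta_2-i\hat\beta_3),\qquad \mathrm{EP}_n(\omega,\alpha):=|Z_n(\omega,\alpha)|^2. \tag{1}$$
Frequencies written $\omega$ or $\omega_j$ may depend on $n$.

### 2.2 Expectile Spectrum

For a sequence $x$, put $D_n(\omega;x):=n^{-1/2}\sum_{t=1}^nx_te^{-i\omega t}$. Let $\xi_t(\alpha):=\dot\rho_\alpha(y_t-\mu(\alpha))$, and denote its autocovariance function (ACF), when it exists, by $\gamma(\tau,\alpha)$. Define
$$J_n(\omega,\alpha):=D_n(\omega;\xi(\alpha)),\qquad S_n(\alpha):=J_n(0,\alpha).$$
Define $\hat J_n(\omega,\alpha)$ in the same way as $J_n$, with $\hat\mu_n(\alpha)$ in place of $\mu(\alpha)$.

Put $c_\alpha(u):=2\alpha+2(1-2\alpha)F(u)$ and $\eta(\alpha):=1/c_\alpha(\mu(\alpha))$. Whenever the limit exists, set
$$h(\lambda;\alpha,\alpha'):=\lim_{n\to\infty}\mathrm E\{J_n(\lambda,\alpha)\overline{J_n(\lambda,\alpha')}\}. \tag{2}$$
Write $h(\lambda,\alpha):=h(\lambda;\alpha,\alpha)$. The expectile spectrum is $g(\lambda,\alpha):=\eta^2(\alpha)h(\lambda,\alpha)$. If the ACF is absolutely summable, then $h(\lambda,\alpha)=\sum_\tau\gamma(\tau,\alpha)e^{-i\lambda\tau}$, as in Chen et al. (2024).

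Call the level $\alpha$ **smooth** if $(1-2\alpha)\Pr\{y_0=\mu(\alpha)\}=0$. All but countably many levels are smooth, and all are smooth when $F$ is continuous.

## 3 Asymptotic Analysis

### 3.1 Large Sample Theory

We first recall Theorem 1 of Chen et al. (2024). Fix $\alpha$ and distinct $\lambda_1,\dots,\lambda_q\in(0,\pi)$, and let $\omega_j\in\Omega_n$ tend to $\lambda_j$. Assume finite variance, an absolutely summable ACF, $h(\lambda_j,\alpha)>0$, and the following:

- **C1.** $F$ is Lipschitz.
- **C2.** $\{y_t\}$ is strongly mixing, with coefficients $a_\tau\to0$.
- **C3.** $S_n(\alpha)$ and the $J_n(\omega_j,\alpha)$ are jointly asymptotically normal, with their limiting covariances.

Then, with independent chi-square variables $\chi^2_{2,j}$ on two degrees of freedom,
$$\{\mathrm{EP}_n(\omega_j,\alpha)\}_{j\le q}\xrightarrow{D}\{g(\lambda_j,\alpha)\chi^2_{2,j}/2\}_{j\le q}. \tag{3}$$

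We work instead with the following conditions.

- **B1.** $\{y_t\}$ is weakly mixing in the sense of ergodic theory, and $\mathrm E|y_0|<\infty$.
- **B2.** $\mathrm Ey_0^2<\infty$, and $y_t=f((\epsilon_{t+s})_{s\in\mathbb Z})$ for a measurable $f$ and a stationary sequence $\{\epsilon_t\}$ with trivial past tail $\sigma$-field.
- **B3.** $\mathrm Ey_0^2<\infty$, (C2) holds, and $\sum_\tau\int_0^{a_\tau}Q^2(u)\,du<\infty$, where $Q$ is the generalized inverse of $x\mapsto\Pr(|y_0|>x)$.

Strong mixing implies a trivial past tail, which implies weak mixing (Bradley, 2005). Hence (B2) covers every strongly mixing series with finite variance, and (B3) $\Rightarrow$ (B2) $\Rightarrow$ (B1). Condition (B2) also covers every finite-variance stationary function of an i.i.d. sequence, however long its memory.

Condition (B3) is that of Doukhan et al. (1994). By Hölder's inequality it follows from $\mathrm E|y_0|^{2+\delta}<\infty$ and $\sum_\tau\tau^{2/\delta}a_\tau<\infty$, which Chen et al. (2024) use to verify (C3).

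**Theorem 1** (Uniform Equivalence).

*(a) For any data, any $\omega\in\Omega_n$ and any $\alpha$,*
$$\frac{|\hat J_n(\omega,\alpha)|^2}{4\bar\alpha^2}\le \mathrm{EP}_n(\omega,\alpha)\le\frac{|\hat J_n(\omega,\alpha)|^2}{4\underline\alpha^2}. \tag{4}$$

*(b) Assume (B1), and let $\mathcal A\subset(0,1)$ be a compact set of smooth levels. There are random variables $\varepsilon_n\to0$ almost surely such that, simultaneously for all $\omega\in\Omega_n$ and $\alpha\in\mathcal A$,*
$$|Z_n-\eta\hat J_n|\le\varepsilon_n|\hat J_n|,\qquad |\hat J_n-J_n|\le\varepsilon_n|S_n|. \tag{5}$$

Suppose that (B1) holds, $\alpha$ is smooth and $S_n(\alpha)=O_P(1)$. Then (5) shows that (3) holds *if and only if* the PG of $\{\xi_t(\alpha)\}$ has the corresponding limit. In particular, the theorem of Chen et al. (2024) remains true with (C1) replaced by smoothness of $\alpha$, and (C2) by weak mixing.

**Remark 1.** The first error in (5) is relative, so it stays negligible under sums, maxima and normalization over frequencies. At each level, one fast Fourier transform therefore reproduces about $n/2$ regressions, up to the factor $\eta^2$ and a vanishing relative error.

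The next theorem removes (C3) and the summability of the ACF, and lets the level vary.

**Theorem 2** (Expectile Periodogram Process). *Assume (B2), with $F$ arbitrary. There is a set $\Lambda\subset(0,\pi)$ of full Lebesgue measure, depending only on the process, on which (2) exists for all levels and the following holds.*

*Let $\lambda_1,\dots,\lambda_q\in\Lambda$, not necessarily distinct, and let $\omega_1,\dots,\omega_q\in\Omega_n$ be distinct with $\omega_j=\lambda_j+O(1/n)$. Then*
$$\{Z_n(\omega_j,\cdot)\}_{j\le q}\xrightarrow{D}\{\eta(\cdot)G_j(\cdot)\}_{j\le q}, \tag{6}$$
*where the $G_j$ are independent, centered, circularly symmetric complex Gaussian processes with continuous paths and covariances $h(\lambda_j;\alpha,\alpha')$. The convergence holds*

- *in $C(\mathcal A)^q$, for every compact set $\mathcal A$ of smooth levels;*
- *in $L^p(\mathcal I)^q$, for every compact interval $\mathcal I\subset(0,1)$ and $1\le p<\infty$.*

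*In particular, (3) holds at every smooth level. Under (B3) one may take $\Lambda=(0,\pi)$, and $\omega_j\to\lambda_j$ suffices.*

Nothing is assumed about $S_n$, which is typically not even tight under long memory. The proof also shows that $\hat J_n(\omega_j,\cdot)$ converges to $G_j$ in $C(\mathcal I)$ whether or not $F$ has atoms.

### 3.2 Levels with an Atom

Fix a level $\alpha$ that is not smooth, so that $c_+:=c_\alpha(\mu(\alpha))$ and $c_-:=c_\alpha(\mu(\alpha)-)$ differ. Put $\phi(u):=c_+u_+-c_-u_-$ and
$$k_0(s):=\frac1\pi\int_0^\pi\phi(s+\cos\theta)\,d\theta,\qquad k_1(s):=\frac2\pi\int_0^\pi\phi(s+\cos\theta)\cos\theta\,d\theta.$$
We show in the appendix that
$$\kappa\big(2k_0(s)/k_1(s)\big):=k_1(s),\qquad s\in\mathbb R, \tag{7}$$
defines a continuous monotone function on $\mathbb R$. It equals $c_-$ exactly on $(-\infty,-2]$ and $c_+$ exactly on $[2,\infty)$.

Let $N(\omega)$ be the order of the root of unity $e^{i\omega}$. It tends to infinity if $\omega\to\lambda$ with $\omega\ne\lambda$, and also along prime $n$.

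**Theorem 3** (Atoms). *Assume (B1), and let $\alpha$ be a level that is not smooth.*

*(a) If $\omega\in\Omega_n$, $N(\omega)\to\infty$, and $S_n(\alpha)$ and $J_n(\omega,\alpha)$ are $O_P(1)$, then*
$$Z_n=J_n/\kappa(S_n/|J_n|)+o_P(1), \tag{8}$$
*where the ratio is read as zero when $J_n=0$.*

*(b) Suppose that the ACF is absolutely summable, $\omega\to\lambda$, $h(\lambda,\alpha)>0$, and $|J_n(\omega,\alpha)|^2\xrightarrow{D}h(\lambda,\alpha)\chi^2_2/2$. Then $\mathrm{EP}_n(\omega,\alpha)$ does not converge in distribution to $g(\lambda,\alpha)\chi^2_2/2$.*

*(c) Suppose that all hypotheses for (3) other than (C1) hold, that $h(0,\alpha)>0$, and that each $N(\omega_j)\to\infty$. Then*
$$\{\mathrm{EP}_n(\omega_j,\alpha)\}_{j\le q}\xrightarrow{D}\{Y_j\}_{j\le q},\qquad Y_j:=V_j^2/\kappa^2(S/V_j),$$
*where $S\sim N(0,h(0,\alpha))$ and the $V_j:=\{h(\lambda_j,\alpha)\chi^2_{2,j}/2\}^{1/2}$ are independent. No $Y_j$ has the law of a multiple of $\chi^2_2$, and no two of them are independent.*

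Theorems 1 and 3(b) give the exact replacement for (C1). Under the remaining hypotheses of Chen et al. (2024), **(3) holds if and only if $\alpha$ is smooth.**

### 3.3 Extreme Levels

Let $\vartheta(u):=\mathrm E(y_0-u\mid y_0>u)$. For levels tending to one we assume the following.

- **B4.** $\mathrm Ey_0^2<\infty$, and the maximal correlations $\varrho_\tau$ between $\sigma(y_t:t\le0)$ and $\sigma(y_t:t\ge\tau)$ are summable.
- **B5.** As $u$ increases to the right endpoint of $F$:
  - $\Pr(y_0>u)\to0$;
  - $\mathrm E\{(y_0-u)^r\mid y_0>u\}=O(\vartheta(u)^r)$ for some $r>2$;
  - $\Pr(y_0>u+x)\sim\Pr(y_0>u)$ whenever $x=o(\vartheta(u))$.

Condition (B5) holds for the normal, exponential and uniform laws, and for regularly varying right tails with exponent greater than two.

**Theorem 4** (Extreme Levels). *Assume (B4) and (B5). Let $\alpha_n\to1$ with $np_n\to\infty$, where $p_n:=\Pr\{y_0>\mu(\alpha_n)\}$. Let $\omega_1,\dots,\omega_q\in\Omega_n$ be distinct, with $\omega_j\to\lambda_j$ and $\liminf_n h(\lambda_j,\alpha_n)/\gamma(0,\alpha_n)>0$. Then*
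$$\{\mathrm{EP}_n(\omega_j,\alpha_n)/g(\lambda_j,\alpha_n)\}_{j\le q}\xrightarrow{D}\{\chi^2_{2,j}/2\}_{j\le q}.$$

The lower bound on $h$ replaces the assumption $h(\lambda_j,\alpha)>0$, and is automatic for i.i.d. data. As for sample expectiles (Daouia et al., 2022), the relevant quantity is the expected number of exceedances. The growth condition reads $1-\alpha_n\gg n^{-1}$ for Pareto tails and $1-\alpha_n\gg n^{-2}$ for the uniform law. Levels tending to zero are handled by replacing $y_t$ with $-y_t$.

### 3.4 Smoothed Expectile Periodogram

Let $\hat g(\omega,\alpha):=\sum_{|s|\le M_n}W_{n,s}\mathrm{EP}_n(\omega+2\pi s/n,\alpha)$, with the following weights.

- **B6.** $W_{n,s}\ge0$, $\sum_sW_{n,s}=1$, $\max_sW_{n,s}=O(1/M_n)$, $M_n\to\infty$ and $M_n/n\to0$.

**Theorem 5** (Smoothed Expectile Periodogram). *Assume (B2) and (B6). Let $\lambda\in\Lambda$, and let $\omega\in\Omega_n$ satisfy $\omega=\lambda+O(M_n/n)$. Then, for every compact set $\mathcal A$ of smooth levels,*
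$$\sup_{\alpha\in\mathcal A}|\hat g(\omega,\alpha)-g(\lambda,\alpha)|\xrightarrow{P}0.$$
*Under (B3) this holds whenever $\omega\to\lambda\in(0,\pi)$.*

Chen et al. (2024) state consistency at one level under (C1)–(C3). Chen and Song (2026) obtain it for their periodogram by assuming moment bounds on the ordinates and negligible covariances between them. Theorem 5 needs none of these assumptions.

## 4 Examples

In the first two examples we construct a centered series $\xi_t$ and set $y_t:=\dot\rho_\alpha^{-1}(\xi_t)$. Then $\mu(\alpha)=0$ and $\xi_t(\alpha)=\xi_t$. Moreover, $F$ is Lipschitz if $\xi_0$ has a bounded density.

### 4.1 Any Null Set Can Be Exceptional

Given a null set $\mathcal N\subset(0,\pi)$, choose open sets $O_k$ with $\mathcal N\subset O_k\subset(0,\pi)$ and $\int_{O_k}\theta^{-2}d\theta\le2^{-k}$. Let $\xi_t$ be Gaussian with spectral density $1+\sum_{k\ge1}\mathbf 1\{|\theta|\in O_k\}$. It is a two-sided moving average of i.i.d. normal variables, so (B2) holds.

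The variance of $J_n$ is a Fejér mean of this density. Hence $\mathrm ES_n^2=O(1)$, while $\mathrm E|J_n(\omega,\alpha)|^2\to\infty$ whenever $\omega\to\lambda\in\mathcal N$. Since $J_n$ is Gaussian, Theorem 1 gives $\mathrm{EP}_n(\omega,\alpha)\to\infty$ in probability at every such $\lambda$.

### 4.2 Condition (C3) Cannot Be Dropped at Every Frequency

Herrndorf (1983) constructed a stationary, strongly mixing, centered orthonormal sequence whose unnormalized partial sums are tight. Interleave three independent copies of it, and add independent standard Gaussian white noise to obtain $\xi_t$. All hypotheses for (3) except (C3) hold, with $h\equiv2$.

For $n$ divisible by 3 and $\omega=2\pi/3$, the interleaved part contributes $O_P(n^{-1/2})$ to $J_n$. By Theorem 1, the EP converges along these $n$ to $g\chi_2^2/4$, and not to $g\chi^2_2/2$.

### 4.3 Count Data

Let the $y_t$ be i.i.d. Poisson with mean one, and let $\alpha=3/(6-e)\approx0.914$. Then $\mu(\alpha)=2$, $c_+=1/(6-e)$ and $c_-=2c_+$. On the event $S\le-2V_j$, the limit $Y_j$ in Theorem 3(c) is one quarter of the nominal value $\eta^2V_j^2$.

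### 4.4 A Bounded Number of Exceedances

Let the $y_t$ be i.i.d. with $\Pr(y_0>u)=u^{-3}$ for $u\ge1$, and let $\alpha_n=1-k/n$ with $k>0$ fixed. Direct calculation gives $np_n\to2k$ and $g\asymp n^{5/3}$.

Let $R:=(\hat\beta_2^2+\hat\beta_3^2)^{1/2}$, let $\bar y$ be the sample mean, and let $r_t$ be the positive part of the $t$-th residual. Put $k_n:=n(1-\alpha_n)/(2\alpha_n-1)$, which tends to $k$. The normal equations give
$$\sum_tr_t=k_n(\hat\beta_1-\bar y),\qquad\Big|\sum_tr_te^{-i\omega t}\Big|\le k_n(R/2+\bar y).$$

For $x>1$, consider the event that $\bar y\le n^{1/3}$, exactly one observation exceeds $n^{1/3}$, and this observation exceeds $xn^{1/3}$. Its probability tends to $e^{-1}x^{-3}$. On this event, either $\hat\beta_1-R<n^{1/3}$, or at most one $r_t$ is nonzero, in which case the display gives $\hat\beta_1\le R/2+2\bar y$. In both cases $\hat\beta_1\le R+2n^{1/3}$.

Also $xn^{1/3}-\hat\beta_1-R\le\sum_tr_t\le k_n\hat\beta_1$. Hence $R\ge cxn^{1/3}$ for large $x$, with $c>0$ independent of $x$. It follows that $\liminf_n\Pr(\mathrm{EP}_n/g>c'x^2)\ge e^{-1}x^{-3}$ for some $c'>0$, which excludes a chi-square limit. Thus $np_n\to\infty$ in Theorem 4 cannot be replaced by any fixed lower bound.

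## 5 Conclusion

At smooth levels, the EP of a weakly mixing series is equivalent to a rescaled ordinary periodogram, uniformly over all Fourier frequencies. This yields its joint law across levels at almost every frequency with no rate of mixing, and at every frequency under (B3). An atom at the expectile makes the ordinates dependent through the zero-frequency score. The statistic $|\hat J_n|^2$ is free of this defect.

We have not obtained rates of convergence. Theorem 4 needs more restrictive dependence than the other results, and the limit law when $np_n$ stays bounded remains open.

## Appendix A

### A.1 Lemmas and Proofs

Throughout, $C$ is a constant that does not depend on $n$. Put $v(\theta):=(1,\sqrt2\cos\theta,\sqrt2\sin\theta)^\top$ and $v_t:=v(\omega t)$. For $\omega\in\Omega_n$, we have $n^{-1}\sum_tv_tv_t^\top=\mathbf I$, and $D_n(\omega;\cdot)$ annihilates constants. The points $e^{i\omega t}$, $1\le t\le n$, cover the $N(\omega)$-th roots of unity equally often.

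We identify $b\in\mathbb R^3$ with $(b_1,z)\in\mathbb R\times\mathbb C$, where $z=(b_2-ib_3)/\sqrt2$. Then $v(\theta)^\top b=b_1+2\operatorname{Re}(ze^{i\theta})$, and $n^{-1/2}\sum_t\xi_tv_t$ corresponds to $(S_n,J_n)$.

Let $w_\alpha(y,u):=2\alpha+2(1-2\alpha)\mathbf 1\{y\le u\}$. It lies in $[2\underline\alpha,2\bar\alpha]$, its mean at $y=y_0$ is $c_\alpha(u)$, and
$$\dot\rho_\alpha(y-m)-\dot\rho_\alpha(y-m')=\int_m^{m'}w_\alpha(y,u)\,du. \tag{9}$$

**Lemma 1** (Normal Equations). *For $m\in\mathbb R$, let $\delta:=(\hat\beta_1-m,\hat\beta_2/\sqrt2,\hat\beta_3/\sqrt2)^\top$, so that the complex coordinate of $\sqrt n\,\delta$ is $Z_n$. Then*
$$\frac1n\sum_t\dot\rho_\alpha(y_t-m)v_t=H\delta,\qquad H:=\frac1n\sum_tv_tv_t^\top\int_0^1w_\alpha(y_t,m+sv_t^\top\delta)\,ds. \tag{10}$$
*The eigenvalues of $H$ lie in $[2\underline\alpha,2\bar\alpha]$. Also $\sqrt n\,|\hat\mu_n-\mu|\le|S_n|/(2\underline\alpha)$.*

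**Proof.** The normal equations are $\sum_t\dot\rho_\alpha(y_t-m-v_t^\top\delta)v_t=0$, so (9) gives (10). The bounds on $w_\alpha$ give those on $H$. For the last claim, sum (9) over $t$ with $m=\mu$ and $m'=\hat\mu_n$. ∎

We use the uniform Wiener–Wintner theorem (Bourgain, 1990; Assani, 2003). If $\{\zeta_t\}$ is stationary, weakly mixing and integrable, then
$$\sup_\theta\Big|\frac1n\sum_{t=1}^n(\zeta_t-\mathrm E\zeta_0)e^{it\theta}\Big|\to0\quad\text{almost surely}. \tag{11}$$
The integrable case follows from the square-integrable case by truncation and the ergodic theorem.

**Lemma 2** (Uniform Laws). *Under (B1), the following hold almost surely.*

*(i) For every compact interval $\mathcal I\subset(0,1)$, both $|\hat\mu_n(\alpha)-\mu(\alpha)|$ and $n^{-1/2}|\hat J_n(\omega,\alpha)|$ tend to zero uniformly in $\alpha\in\mathcal I$ and $\omega\in\Omega_n$.*

*(ii) We have*
$$\Delta_n:=\max_{\omega\in\Omega_n,\ |k|\le2}\ \sup_{b\in\mathbb R^3}\Big|\frac1n\sum_t\big[\mathbf 1\{y_t\le v_t^\top b\}-F(v_t^\top b)\big]e^{ik\omega t}\Big|\to0.$$

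**Proof.** (i) Apply (11) to $(y_t-m)_\pm$ for rational $m$. These functions are 1-Lipschitz in $m$. Hence (11) holds for $\dot\rho_\alpha(y_t-m)$, uniformly in $\alpha$ and locally uniformly in $m$. Taking $\theta=0$ and $m=\mu(\alpha)$ gives the first claim, by Lemma 1. Taking $\theta=-\omega$ and $m=\hat\mu_n(\alpha)$ then gives the second.

(ii) Let $B\subset\mathbb R$ be an interval, and put $\zeta_t:=\mathbf 1\{y_t\in B\}-\Pr(y_0\in B)$. We first show that
$$\frac1n\sum_t\zeta_t\mathbf 1_T(\omega t)e^{ik\omega t}\to0 \tag{12}$$
uniformly in $\omega\in\Omega_n$, in $k$, and in arcs $T$ of the circle. Fix an integer $L\ge2$.

- If $N(\omega)\le L$, then on the phases $\omega t$ the function $\mathbf 1_T$ equals a trigonometric polynomial with at most $L$ coefficients, each of modulus at most one.
- If $N(\omega)>L$, replace $\mathbf 1_T$ by its convolution with the uniform density on $[-\pi/L,\pi/L]$. The $j$-th Fourier coefficient of the result is at most $L/(\pi j)^2$ in modulus for $j\neq0$, so the coefficients have absolute sum at most $L$. The replacement affects only two arcs of length $2\pi/L$, which contain at most a fraction $4/L$ of the phases.

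In both cases, the average in (12) is bounded by $L$ times the supremum in (11), plus $4/L$. This proves (12).

Given $\epsilon>0$, partition $\mathbb R$ into finitely many intervals $B_l$, each either a single point or of $F$-mass at most $\epsilon$. Pick $u_l\in B_l$. The set $T_l:=\{\theta:v(\theta)^\top b\in B_l\}$ consists of at most two arcs.

In the average defining $\Delta_n$, replace $v_t^\top b$ by $u_l$ whenever $\omega t\in T_l$. The new average tends to zero uniformly, by (12). The error is at most
$$\sum_{l:\,B_l\text{ not a point}}\frac1n\sum_t\mathbf 1_{T_l}(\omega t)\big[\mathbf 1\{y_t\in B_l\}+\Pr(y_0\in B_l)\big]\le2\epsilon+o(1),$$
again uniformly by (12). Letting $\epsilon$ decrease to zero along a sequence completes the proof. ∎

Let $\bar H$ be the matrix $H$ with $w_\alpha(y_t,\cdot)$ replaced by $c_\alpha(\cdot)$. The entries of $v_tv_t^\top$ are trigonometric polynomials of degree at most two in $\omega t$, and $m+sv_t^\top\delta$ has the form $v_t^\top b$. Therefore
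$$\|H-\bar H\|\le C\Delta_n\quad\text{for all }\omega\in\Omega_n,\ \alpha,\ m. \tag{13}$$

To handle all levels together, let $\mathbb H:=\mathbb C^2\oplus L^2(\mathbb R)$ and
$$X_t:=\big((y_t)_+-\mathrm E(y_0)_+,\ \ (y_t)_--\mathrm E(y_0)_-,\ \ \mathbf 1\{y_t\le\cdot\}-F(\cdot)\big).$$
Under (B2), $\mathrm E\|X_0\|^2<\infty$, because $\int F(1-F)\le\mathrm E|y_0|$. The linear functionals
$$\ell_{\alpha,m}(x):=2\alpha x_1-2(1-\alpha)x_2-2(1-2\alpha)\int_0^mx_3(u)\,du$$
are bounded on $\mathbb H$ and norm-continuous in $(\alpha,m)$. By (9), $\ell_{\alpha,m}(X_t)$ is the centered version of $\dot\rho_\alpha(y_t-m)$. With $\ell_\alpha:=\ell_{\alpha,\mu(\alpha)}$, this gives
$$J_n(\omega,\alpha)=\ell_\alpha D_n(\omega;X),\qquad\hat J_n(\omega,\alpha)=\ell_{\alpha,\hat\mu_n(\alpha)}D_n(\omega;X). \tag{14}$$
The first identity holds for all real $\omega$, and the second for $\omega\in\Omega_n$.

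The martingale differences in the next lemma are those of Peligrad and Wu (2010) and Cerovecki and Hörmann (2017). We need the approximation at moving frequencies, so we give the proof.

**Lemma 3** (Martingale Approximation). *Assume (B2), and let $\mathcal F_t:=\sigma(\epsilon_s:s\le t)$. For each $\lambda$ in a set $\Lambda\subset(0,\pi)$ of full measure, there are stationary, square-integrable, $\mathbb H$-valued martingale differences $d_t(\lambda)$ for $\{\mathcal F_t\}$ such that $e_n(\omega):=\mathrm E\|D_n(\omega;X-d(\lambda))\|^2$ satisfies:*

*(i) $e_n(\omega)\to0$ if $\omega=\lambda+O(1/n)$;*

*(ii) $\sum_sW_{n,s}e_n(\omega+2\pi s/n)\to0$ if (B6) holds and $\omega=\lambda+O(M_n/n)$.*

*Under (B3), one may take $\Lambda=(0,\pi)$, and $\omega\to\lambda$ suffices in both parts.*

**Proof.** Write $\|\cdot\|_2^2:=\mathrm E\|\cdot\|^2$ and $P_s:=\mathrm E(\cdot\mid\mathcal F_s)-\mathrm E(\cdot\mid\mathcal F_{s-1})$. By (B2), $X_t=\sum_sP_sX_t$, and $\sum_k\|P_0X_k\|_2^2=\|X_0\|_2^2$. Hence
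$$d_0(\theta):=\sum_{k\in\mathbb Z}e^{-ik\theta}P_0X_k$$
converges in mean square over $\theta$. It takes values in the closed span of the $P_0X_k$, which is separable. Let $d_t(\theta)$ be its shift by $t$.

Let $K_n(u):=|\sum_{t=1}^ne^{itu}|^2/(2\pi n)$ be the Fejér kernel. The variable $P_sD_n(\omega;X-d(\lambda))$ is the shift by $s$ of
$$\frac1{2\pi\sqrt n}\int_{-\pi}^\pi e^{-is\theta}\sum_{t=1}^ne^{it(\theta-\omega)}\{d_0(\theta)-d_0(\lambda)\}\,d\theta.$$
Summing squared norms over $s$ by Parseval's identity gives
$$e_n(\omega)=\int_{-\pi}^\pi K_n(\theta-\omega)\|d_0(\theta)-d_0(\lambda)\|_2^2\,d\theta. \tag{15}$$

Let $\Lambda$ be the set of $\lambda$ for which $r^{-1}\int_{|\theta-\lambda|\le r}\|d_0(\theta)-d_0(\lambda)\|_2^2\,d\theta\to0$ as $r\to0$. It has full measure: apply Lebesgue's differentiation theorem to $\|d_0(\cdot)-x\|_2^2$ for $x$ in a countable dense set. For $\lambda\in\Lambda$, a dyadic decomposition shows that
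$$\int\min\{r^{-1},r|\theta-\lambda|^{-2}\}\,\|d_0(\theta)-d_0(\lambda)\|_2^2\,d\theta\to0\quad\text{as }r\to0,$$
with distances measured on the circle.

We have $K_n(u)\le C\min\{n,(nu^2)^{-1}\}$ for $|u|\le\pi$, and $\sum_{s=1}^nK_n(u+2\pi s/n)=n/(2\pi)$. Hence the kernels arising from (15) in (i) and (ii) are at most $C\min\{r^{-1},r|\theta-\lambda|^{-2}\}$, with $r=1/n$ and $r=M_n/n$ respectively. This proves (i) and (ii).

Now assume (B3), and take $\epsilon_t=y_t$. By (15), it suffices to show that $d_0(\cdot)$ has a continuous version. Put $X_t^{(m)}:=\mathrm E(X_t\mid\mathcal F_{t-m})$. The function $\theta\mapsto\|\sum_{k\ge m}e^{-ik\theta}P_0X_k\|_2^2$ has Fourier coefficients
$$\mathrm E\langle X_\tau^{(m)},X_0^{(m)}\rangle=\mathrm E\langle X_\tau,X_0^{(m)}\rangle,\qquad\tau\ge0,$$
and their conjugates. Write $a:=a_{\tau+m}$.

For the two scalar coordinates we use the inequality $|\mathrm{Cov}(U,V)|\le2\int_0^{2a}Q_UQ_V$ of Rio (1993), where $Q_U$ is defined from $U$ as $Q$ is from $y_0$. The quantity $\int_0^xQ_U^2=\inf_{c\ge0}\{cx+\mathrm E(U^2-c)_+\}$ does not increase under conditional expectation, by Jensen's inequality. By the Cauchy–Schwarz inequality, these coordinates therefore contribute at most $C\int_0^a(1+Q^2)$.

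The third coordinate contributes at most
$$\int\mathrm E\big|\Pr(y_\tau\le u\mid\mathcal F_{-m})-F(u)\big|\,du\le2\int\min\{a,\Pr(|y_0|\ge|u|)\}\,du=4\int_0^aQ.$$

Consequently,
$$\operatorname*{ess\,sup}_\theta\Big\|\sum_{k\ge m}e^{-ik\theta}P_0X_k\Big\|_2^2\le C\sum_{\tau\ge m}\int_0^{a_\tau}(1+Q^2).$$
This tends to zero by (B3), since $Q$ is bounded away from zero near the origin. As $P_0X_k=0$ for $k<0$, the partial sums of the series for $d_0$ converge uniformly. ∎

### A.2 Proof of Theorem 1

Take $m=\hat\mu_n(\alpha)$ in Lemma 1. The left side of (10), multiplied by $\sqrt n$, corresponds to $(0,\hat J_n)$. Thus $Z_n$ is obtained from $\hat J_n$ by applying the lower right $2\times2$ block of $H^{-1}$. This block is symmetric, with eigenvalues in $[1/(2\bar\alpha),1/(2\underline\alpha)]$. This proves (4), and also gives
$$|Z_n-\eta\hat J_n|\le\|H^{-1}-\eta\mathbf I\|\,|\hat J_n|.$$

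By (10) and Lemma 2(i), both $|\delta|$ and $|\hat\mu_n-\mu|$ tend to zero almost surely, uniformly on $\Omega_n\times\mathcal A$. The function $(\alpha,u)\mapsto c_\alpha(u)$ is continuous at each point of the compact set $\{(\alpha,\mu(\alpha)):\alpha\in\mathcal A\}$, because the levels are smooth. Hence $\bar H-\eta^{-1}\mathbf I\to0$ uniformly.

By (13), the same holds for $H$. The eigenvalue bounds then give $\|H^{-1}-\eta\mathbf I\|\to0$ uniformly, which is the first inequality in (5).

For the second, (9) gives
$$\hat J_n-J_n=-2(1-2\alpha)\int_\mu^{\hat\mu_n}D_n\big(\omega;\mathbf 1\{y\le u\}-F(u)\big)\,du.$$
Its modulus is at most $2\sqrt n\,\Delta_n|\hat\mu_n-\mu|\le\Delta_n|S_n|/\underline\alpha$. ∎

### A.3 Proof of Theorem 2

Take $\Lambda$ from Lemma 3. Part (i) of that lemma with $\omega=\lambda$, together with orthogonality of martingale differences, shows that (2) exists and equals $\mathrm E\{\ell_\alpha d_0(\lambda)\,\overline{\ell_{\alpha'}d_0(\lambda)}\}$. The same part gives $\|D_n(\omega_j;X)\|=O_P(1)$.

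Let $\ell^{(1)},\dots,\ell^{(q)}$ be bounded linear functionals on $\mathbb H$, and put
$$m_t^{(j)}:=\ell^{(j)}d_t(\lambda_j),\qquad U_{nt}:=n^{-1/2}\sum_j\operatorname{Re}\big(m_t^{(j)}e^{-i\omega_jt}\big).$$
The $U_{nt}$ are martingale differences. By stationarity and square integrability, $\mathrm E\max_tU_{nt}^2\to0$. Moreover,
$$\sum_tU_{nt}^2=\frac1{2n}\operatorname{Re}\sum_{j,k}\sum_t\Big\{m_t^{(j)}m_t^{(k)}e^{-i(\omega_j+\omega_k)t}+m_t^{(j)}\overline{m_t^{(k)}}e^{-i(\omega_j-\omega_k)t}\Big\}.$$

Since $\{\epsilon_t\}$ is weakly mixing, (11) allows each product to be replaced by its mean. All the remaining exponential sums vanish, except the second one when $j=k$. So $\sum_tU_{nt}^2\to\frac12\sum_j\mathrm E|m_0^{(j)}|^2$ almost surely.

By the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), $\sum_tU_{nt}$ is asymptotically centered normal with this variance. Lemma 3(i) and the Cramér–Wold device now show that the finite-dimensional distributions of $\{J_n(\omega_j,\cdot)\}_j$ converge to those of $\{G_j\}_j$.

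By (14),
$$|J_n(\omega_j,\alpha)-J_n(\omega_j,\alpha')|\le\|\ell_\alpha-\ell_{\alpha'}\|\,\|D_n(\omega_j;X)\|,$$
which gives tightness in $C(\mathcal I)$. By (14) and Lemma 2(i), $\sup_{\mathcal I}|\hat J_n-J_n|=o_P(1)$. Hence $\{\hat J_n(\omega_j,\cdot)\}_j$ converges to $\{G_j\}_j$ in $C(\mathcal I)^q$. Since $\eta$ is continuous on $\mathcal A$, Theorem 1(b) gives (6) in $C(\mathcal A)^q$.

Finally, only countably many levels are not smooth. Given $\epsilon>0$, choose a compact set $\mathcal A\subset\mathcal I$ of smooth levels such that $\mathcal I\setminus\mathcal A$ has measure less than $\epsilon$. Using (5) on $\mathcal A$ and (4) on the rest of $\mathcal I$, we obtain
$$\|Z_n-\eta\hat J_n\|_{L^p(\mathcal I)}\le(\varepsilon_n+C\epsilon^{1/p})\sup_{\mathcal I}|\hat J_n|.$$
As $\epsilon$ is arbitrary and $\eta$ is bounded on $\mathcal I$, (6) holds in $L^p(\mathcal I)^q$. The statement under (B3) follows from the last part of Lemma 3. ∎

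### A.4 Proof of Theorem 3

Let $\Phi(b):=(2\pi)^{-1}\int_{-\pi}^\pi v(\theta)\phi(v(\theta)^\top b)\,d\theta$. This is the gradient of a strongly convex function, so it is a bijection of $\mathbb R^3$ with Lipschitz inverse. Rotating $\theta$ gives, in the coordinates $(b_1,z)$,
$$\Phi(b_1,z)=\big(2|z|k_0(s),\ k_1(s)z\big),\qquad s=b_1/(2|z|), \tag{16}$$
for $z\ne0$, and $\Phi(b_1,0)=(\phi(b_1),0)$.

Integration by parts gives $k_1(s)=\frac2\pi\int_{-1}^1\phi'(s+x)\sqrt{1-x^2}\,dx$. So $k_1$ is continuous, equals $c_-$ for $s\le-1$ and $c_+$ for $s\ge1$, and is strictly monotone in between.

The continuous function $x(s):=2k_0(s)/k_1(s)$ equals $2s$ for $|s|\ge1$. It is injective, because $\Phi$ is injective and maps $(2s,1)/k_1(s)$ to $(x(s),1)$. Hence it is an increasing homeomorphism of $\mathbb R$, which justifies (7). By (16), the complex coordinate of $\Phi^{-1}(S,J)$ is $J/\kappa(S/|J|)$.

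(a) Take $m=\mu$ in Lemma 1 and put $b:=\sqrt n\,\delta$. Then $Hb$ corresponds to $(S_n,J_n)$, so $b=O_P(1)$. Locally uniformly in $x$,
$$x\int_0^1c_\alpha(\mu+sx/\sqrt n)\,ds\to\phi(x).$$
With (13), this gives $Hb=n^{-1}\sum_tv_t\phi(v_t^\top b)+o_P(1)$. The last average is a Riemann sum for $\Phi(b)$, with error $O(|b|/N(\omega))$. Hence $b=\Phi^{-1}(S_n,J_n)+o_P(1)$, which gives (8).

(b) We have $\mathrm ES_n=0$ and $\sup_n\mathrm ES_n^2<\infty$. Along a subsequence of the primes, therefore, $(S_n,|J_n|)\xrightarrow{D}(S,V)$, where $\mathrm ES=0$ and $V^2$ has the law of $h(\lambda,\alpha)\chi^2_2/2$. By (a), the EP converges along this subsequence to $Y:=V^2/\kappa^2(S/V)$.

The proposed limit is the law of $V^2/c_+^2$, and $Y-V^2/c_+^2$ has constant sign. Equality of the two laws would give equal finite means, and hence $\kappa(S/V)=c_+$ almost surely. This means $S\ge2V>0$ almost surely, contradicting $\mathrm ES=0$.

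(c) The ACF is summable and the frequencies $0,\lambda_1,\dots,\lambda_q$ are distinct. So the Gaussian limits in (C3) are independent, and those of the $J_n(\omega_j,\alpha)$ are circularly symmetric. The convergence follows from (a).

Write $h_j:=h(\lambda_j,\alpha)$. Given $S$, the $Y_j$ are independent. The ratio $\Pr(Y_j\le x\mid S)/x$ is bounded, and as $x\downarrow0$ it tends to $c_\pm^2/h_j$ on $\{\pm S>0\}$. For $j\ne k$ it follows that
$$\Pr(Y_j\le x)\sim\frac{c_+^2+c_-^2}{2h_j}\,x,\qquad\Pr(Y_j\le x,\ Y_k\le x)\sim\frac{c_+^4+c_-^4}{2h_jh_k}\,x^2.$$
Since $c_+\ne c_-$, this excludes independence. It also shows that if $Y_j$ were exponential, its rate would be $(c_+^2+c_-^2)/(2h_j)$.

Restricting to the event $\{|S|\le1\}$ gives
$$\liminf_{x\to\infty}x^{-1}\log\Pr(Y_j>x)\ge-\kappa^2(0)/h_j,$$
so that rate could be at most $\kappa^2(0)/h_j$. But $k_0$ is increasing with $k_0(0)=(c_+-c_-)/\pi$, so its zero $s_0$ has sign opposite to $c_+-c_-$. Hence $\kappa(0)=k_1(s_0)\le k_1(0)=(c_++c_-)/2$. This gives $\kappa^2(0)<(c_+^2+c_-^2)/2$, a contradiction. ∎

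### A.5 Proof of Theorem 4

Write $\mu_n:=\mu(\alpha_n)$, which tends to the right endpoint of $F$ from below. Put
$$\vartheta_n:=\vartheta(\mu_n),\quad\xi_t:=\xi_t(\alpha_n),\quad\sigma_n^2:=\mathrm E\xi_0^2,\quad c_n:=c_{\alpha_n}(\mu_n),\quad s_n:=\frac{\sigma_n}{c_n\sqrt n}.$$

By (B5) and Jensen's inequality, $\mathrm E(\xi_0)_+^2\asymp p_n\vartheta_n^2$ and $\mathrm E(\xi_0)_+^r=O(p_n\vartheta_n^r)$. Since $\mu_n-\mathrm Ey_0$ is eventually bounded away from zero,
$$\mathrm E(\mu_n-y_0)_+^2\le C(\mu_n-\mathrm Ey_0)^2\le C\{\mathrm E(\mu_n-y_0)_+\}^2.$$
As $\xi_0$ is centered, this gives $\mathrm E(\xi_0)_-^2\le C\{\mathrm E(\xi_0)_+\}^2=O(p_n^2\vartheta_n^2)$. Hence $\sigma_n^2\asymp p_n\vartheta_n^2$, and for each $\epsilon>0$,
$$\sigma_n^{-2}\mathrm E\big[\xi_0^2\mathbf 1\{|\xi_0|>\epsilon\sigma_n\sqrt n\}\big]=O\big(p_n+(np_n)^{1-r/2}\big)\to0. \tag{17}$$

We have $c_{\alpha_n}(u)=2(1-\alpha_n)+2(2\alpha_n-1)\Pr(y_0>u)$. So $c_n\ge p_n$ eventually, and $s_n=O(\vartheta_n/\sqrt{np_n})=o(\vartheta_n)$. By (B5) and monotonicity, $c_{\alpha_n}(\mu_n+xs_n)/c_n\to1$ locally uniformly in $x$.

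Fix $\omega=\omega_j$, and let $\zeta_n:=\sum_t\xi_tv_t/(\sigma_n\sqrt n)$, which is $O_P(1)$ by (B4). Consider the convex function
$$L_n(b):=\frac{c_n}{\sigma_n^2}\sum_t\{\rho_{\alpha_n}(y_t-\mu_n-s_nv_t^\top b)-\rho_{\alpha_n}(y_t-\mu_n)\}.$$
Integrating (9) gives
$$L_n(b)=-b^\top\zeta_n+\frac1{nc_n}\sum_t(v_t^\top b)^2\int_0^1(1-x)\,w_{\alpha_n}(y_t,\mu_n+xs_nv_t^\top b)\,dx.$$

For fixed $b$, the mean of the last term tends to $|b|^2/2$. Each summand differs from a constant by at most $C\mathbf 1\{y_t>\mu_n-Cs_n\}$, so it has variance $O(p_n)$. By (B4), the last term has variance $O(p_n/(nc_n^2))=O(1/(np_n))$.

Thus $L_n(b)=|b|^2/2-b^\top\zeta_n+o_P(1)$ for each $b$. For convex $L_n$ and tight $\zeta_n$, this implies that the minimizer is $\zeta_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). Its complex coordinate gives
$$c_nZ_n(\omega_j,\alpha_n)=J_n(\omega_j,\alpha_n)+o_P(\sigma_n). \tag{18}$$

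We now use the theorem of Utev (1990); see Merlevède et al. (2018, Theorem 4.1). It states that the standardized row sums of a centered triangular array are asymptotically $N(0,1)$ under three conditions: the Lindeberg condition holds, the sum of the variances is at most a constant times the variance of the sum, and the maximal correlations satisfy $\sum_k\varrho_{2^k}<\infty$.

For $z\in\mathbb C^q\setminus\{0\}$, apply it to
$$U_{nt}:=n^{-1/2}\xi_t\sum_jh(\lambda_j,\alpha_n)^{-1/2}\operatorname{Re}(z_je^{-i\omega_jt}).$$
The lower bound on $h$ gives $|U_{nt}|\le C|\xi_t|/(\sigma_n\sqrt n)$. Since $|\gamma(\tau,\alpha_n)|\le\varrho_{|\tau|}\sigma_n^2$, orthogonality of the Fourier frequencies and dominated convergence give $\mathrm{Var}\sum_tU_{nt}\to|z|^2/2$. The Lindeberg condition follows from (17).

So the variables $J_n(\omega_j,\alpha_n)/h(\lambda_j,\alpha_n)^{1/2}$ converge jointly to independent standard complex normal variables. Since $g(\lambda_j,\alpha_n)=h(\lambda_j,\alpha_n)/c_n^2$, (18) completes the proof. ∎

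### A.6 Proof of Theorem 5

For a scalar sequence $x$, define the seminorm
$$T_n(x):=\Big\{\sum_sW_{n,s}|D_n(\omega+2\pi s/n;x)|^2\Big\}^{1/2}.$$
By (5) and (14), almost surely and uniformly on $\mathcal A$,
$$\hat g(\omega,\alpha)=(1+o(1))\,\eta^2(\alpha)\,T_n^2(\ell_{\alpha,\hat\mu_n(\alpha)}X).$$

By Lemma 3(ii), the map $\ell\mapsto T_n(\ell X)$ has Lipschitz constant $O_P(1)$. In view of Lemma 2(i) and the compactness of $\mathcal A$, it suffices to prove that $T_n^2(\ell_\alpha X)\xrightarrow{P}h(\lambda,\alpha)$ for each fixed $\alpha$.

Lemma 3(ii) allows us to replace $\ell_\alpha X_t$ by the martingale differences $m_t:=\ell_\alpha d_t(\lambda)$, for which $\mathrm E|m_0|^2=h(\lambda,\alpha)$. With $m_t':=P_t(m_t\mathbf 1\{|m_t|\le B\})$, we have
$$\mathrm ET_n^2(m-m')=\mathrm E|m_0-m_0'|^2\to0\quad\text{as }B\to\infty,$$
uniformly in $n$. So we may assume that $m_t$ is bounded.

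Put $\hat W(k):=\sum_sW_{n,s}e^{-i(\omega+2\pi s/n)k}$. Then
$$T_n^2(m)=\frac1n\sum_t|m_t|^2+\frac2n\operatorname{Re}\sum_tm_t\sum_{1\le u<t}\bar m_u\hat W(t-u).$$
The first term tends to $\mathrm E|m_0|^2$ by the ergodic theorem. Using orthogonality of martingale differences twice, the second has mean square at most
$$\frac Cn\sum_{k=0}^{n-1}|\hat W(k)|^2=C\sum_sW_{n,s}^2=O(1/M_n)\to0.\qquad∎$$
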